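# MINIMUM ORDER RECURSIVE FILTER DESIGN IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The squared magnitude of a recursive (IIR) filter is a ratio of trigonometric polynomials, so magnitude design at a fixed order is a convex feasibility problem. Genin, Hachez, Nesterov and Van Dooren found their formulation of it to be severely ill-conditioned, and asked for a better one that does not sample the constraints. We give such a formulation and derive an algorithm of nearly linear complexity.

Consider a continuous mask with values in $[0,1]$, made of $m$ polynomial pieces of degree at most $d$ and length at least $h$, and let $L=(d+1)\ln\frac1{h\epsilon}$. The algorithm performs an expected number $mL^{O(1)}$ of operations on real numbers. With probability at least $1-\epsilon$, it returns a rational function that meets the mask within $\epsilon$ at every frequency and whose order does not exceed the minimum order for the exact mask. Its semidefinite programs need only be solved to $O(L^4)$ digits. The same operation count holds for best uniform rational approximation of continuous piecewise polynomials, up to an additive error $\epsilon$.

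**Keywords:** convex optimization, positive polynomials, rational approximation, filter design.

## 1 OPTIMIZATION PROBLEMS OVER RATIONAL FUNCTIONS

Let $\mathcal P_n$ be the space of real trigonometric polynomials of degree at most $n$ in $\omega\in\mathbb T=\mathbb R/2\pi\mathbb Z$. Write $z=e^{i\omega}$ and
$$\mathcal R_n=\{p/q:\ p,q\in\mathcal P_n,\ q>0\}.$$
The even nonnegative elements of $\mathcal R_n$ are the squared magnitudes of the stable real filters of order at most $n$. Given bounds $l\le u$, the design problem is
$$n^*=\min\{n:\ l\le r\le u\ \text{ on }\mathbb T\text{ for some } r\in\mathcal R_n\},\tag{1}$$
with $n^*=\infty$ if there is no such $r$.

For fixed $n$, the constraints $p-lq\ge0$ and $uq-p\ge0$ are linear in $(p,q)$. Rabiner, Graham and Helms [11] imposed them on a grid. Genin, Hachez, Nesterov and Van Dooren [4] imposed them exactly by semidefinite programming. Their implementation failed from $n=7$ on, and they left open the problem of finding a better conditioned formulation that avoids sampling.

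One obstacle is the size of the denominator. The function $\frac12+\frac12\operatorname{Re}\big(\frac{2z-1}{2-z}\big)^n$ lies in $[0,1]$ and oscillates at a nearly uniform rate, but its denominator $|2-z|^{2n}$ ranges from $1$ to $9^n$. Barycentric representations with adaptively chosen nodes overcome this very well in practice [3], without a global complexity bound. On the side of complexity, the sum-of-squares solver of [6] takes about $n^{2.87}$ operations for each digit of accuracy. We know of no earlier method for (1) that is guaranteed to be subquadratic, or to need only a polylogarithmic number of digits.

**Definition 1.** A *mask* with parameters $m,d,h$ is a pair of continuous functions $0\le l\le u\le1$ on $\mathbb T$, with breakpoints $0=x_0<\dots<x_m=2\pi$, such that $l$ and $u$ are polynomials in $\omega$ of degree at most $d$ on each *piece* $[x_{j-1},x_j]$. The pieces have lengths between $h$ and $1$.

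Long pieces can always be subdivided. We assume $0<h,\epsilon\le\frac12$ and put
$$L=(d+1)\ln\frac1{h\epsilon}.$$
Note that $\ln m=O(L)$. An *operation* is an arithmetic operation, a comparison or an elementary function evaluation on real numbers, or a random draw. All implied constants are absolute and effective.

**Theorem 1.** *There is a randomized algorithm which, given a mask and $\epsilon$, performs an expected number $mL^{O(1)}$ of operations and, with probability at least $1-\epsilon$, returns $n\le n^*$ and $r\in\mathcal R_n$, in barycentric form, such that*
$$l(\omega)-\epsilon\le r(\omega)\le u(\omega)+\epsilon,\qquad\forall\omega\in\mathbb T.\tag{2}$$
*Every semidefinite program that it solves has data and feasible set bounded by $e^{O(L)}$, has a feasible point whose eigenvalues are at least $e^{-O(L)}$, and needs to be solved only to absolute accuracy $e^{-O(L^4)}$.*

The input has $m$ pieces, so the count is optimal up to the power of $L$. No loss in the order is allowed.

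The idea is to predict the optimal denominator before computing it. The number of poles that a minimal solution spends on an arc is nearly the minimum order for that arc alone (Section 2). These local orders determine the denominator up to a factor $e^{O(L^4)}$, which gives a well-scaled basis and a banded semidefinite program (Section 3). The local orders are then computed recursively (Section 4).

Several tools are borrowed. Hankel singular values are used for real rational approximation in [12], and an asymptotic localization principle for them appears in [10]. We count eigenvalues in the manner of Landau [7], and use Newman's cutoff functions [8]. The exponential sums are those of the one-dimensional fast multipole method [13]. The banded programs are solved by the method of Gu and Song [5], which extends [2].

## 2 POLES OF MINIMAL SOLUTIONS

Split the list of pieces into two halves, and repeat. This gives a binary tree $\mathcal T$ of $2m-1$ closed arcs, of depth $H=\lceil\log_2m\rceil$. Its root is $\mathbb T$ and its leaves are the pieces. Let $|I|$ be the number of pieces in $I\in\mathcal T$.

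Let $\psi_I$ be linear on each piece, equal to $1$ at the breakpoints in $I$ and to $0$ at the others. Define the local mask
$$l_I=\psi_Il,\qquad u_I=1-\psi_I(1-u).$$
It agrees with $(l,u)$ on $I$, and equals $(0,1)$ outside $I$ and the adjacent pieces. We have $0\le l_I\le u_I\le1$. By Markov's inequality, both functions are Lipschitz with constant $\Lambda=(d+1)^2/h$.

Call a function $f$ *$(I,s)$-admissible* if $l_I-s\le f\le u_I+s$ almost everywhere on $\mathbb T$. Let $n_s(I)$ be the least $n$ for which $\mathcal R_n$ contains such a function. We use the parameters
$$n_0=\Big\lceil\frac{4\Lambda}{\epsilon}\Big\rceil,\quad Z=\Big\lceil\frac{2mn_0}{\epsilon}\Big\rceil,\quad\eta=\frac{\epsilon}{4Z},\quad\delta=c_0\frac{\eta^2}{\Lambda^2},\quad\tau=\frac{\eta\delta}{18},\quad M=\frac{3n_0}{\delta},$$
where $c_0$ is a small constant. All of them lie between $e^{-O(L)}$ and $e^{O(L)}$. Jackson's theorem, applied to $l_I$, gives $n_{\epsilon/2}(I)\le n_0$.

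The order $n_s(I)$ can be very sensitive to $s$. A random choice of $s$ removes this difficulty.

**Definition 2.** A number $s\in\{\frac\epsilon2+2k\eta:1\le k\le Z\}$ is *good* if $n_{s-2\eta}(I)=n_s(I)$ for all $I\in\mathcal T$. We then denote this common value by $\nu(I)$.

**Lemma 2.** *A uniformly chosen element of this set is at most $\epsilon$, and is good with probability at least $1-\epsilon$.*

*Proof.* The largest element is $\epsilon$. For each $I$, the integers $n_{\epsilon/2+2k\eta}(I)$, $0\le k\le Z$, are nonincreasing and lie in $[0,n_0]$. Thus $I$ excludes at most $n_0$ values, and $2mn_0\le\epsilon Z$. ∎

Norms on $\mathbb T$ refer to $d\omega/2\pi$. Let $S$ be the Poisson operator, which multiplies the Fourier coefficient $\hat f(k)$ by $e^{-\delta|k|}$, and let $\|f\|_*=\sup_k|\hat f(k)|\le\|f\|_1$. Then
$$\|Sf\|_\infty\le\frac3\delta\|f\|_*.\tag{3}$$
The operator $S$ is positive, fixes constants, and changes a $\Lambda$-Lipschitz function by $O(\Lambda\delta\ln\frac1\delta)$. For $c_0$ small enough, therefore,
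$$f\text{ is }(I,s)\text{-admissible}\ \Longrightarrow\ Sf\text{ is }(I,s+\tfrac\eta2)\text{-admissible}.\tag{4}$$

By the Fejér–Riesz theorem, each $r\in\mathcal R_n$ can be written as $p/q$ with
$$q=\prod_{j=1}^n|z-\alpha_j|^2,\qquad|\alpha_j|<1.$$
Also $r=\hat r(0)+2\operatorname{Re}F(z)$, where $F$ is a polynomial of degree at most $n$ divided by $\prod_j(1-\bar\alpha_jz)$. Since $S$ replaces $F(z)$ by $F(e^{-\delta}z)$, it maps $\mathcal R_n$ into itself and replaces $\alpha_j$ by $e^{-\delta}\alpha_j$.

We call $r$, with such a representation, *regular of order $n$* if $n\le n_0$, $|r|\le2$ and $|\alpha_j|\le e^{-\delta}$ for all $j$. Its *pole measure* is
$$d\mu=\sum_{j=1}^n\frac{1-|\alpha_j|^2}{|z-\alpha_j|^2}\,\frac{d\omega}{2\pi}.$$
It has mass $n$ and density at most $M$.

Let $\Pi_+$ be the orthogonal projection of $L^2(\mathbb T)$ onto the Hardy space $H^2$, let $\Pi_-=1-\Pi_+$, and let $\Gamma_f=\Pi_-f\Pi_+$ be the Hankel operator with symbol $f$.

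**Theorem 3** (Kronecker; Adamjan–Arov–Krein [1], see [9]). *If $f\in\mathcal R_n$, then $\Gamma_f$ has rank at most $n$. If $f$ is real and bounded, and $\Gamma_f$ is within $\xi$ in norm of an operator of rank at most $n$, then $\|f-g\|_*\le\xi$ for some $g\in\mathcal R_n$.*

The usual form of the second assertion provides a Hankel operator of rank at most $n$ within $\xi$ of $\Gamma_f$. Its entries define $\hat g(k)$ for $k<0$. We then take $g$ real with $\hat g(0)=\hat f(0)$.

**Lemma 4** (after Newman [8]). *For every arc $A$ and $0<\xi<\frac12$, there is $\chi\in\mathcal R_k$ with $k=O(\ln^2\frac1\xi)$, $0\le\chi\le1$ and $\|\chi-1_A\|_1\le\xi$.*

*Proof.* Choose $v=\cos(\omega-c)-\cos c'$ positive exactly in the interior of $A$. Put
$$N_\pm=\prod_{j=0}^t(2^{1-j}\pm v)^{2t},\qquad\chi=\frac{N_+}{N_++N_-}.$$
The denominator is positive. If $v\ge2^{1-t}$, all the ratios $|2^{1-j}-v|/(2^{1-j}+v)$ are at most $1$, and one is at most $\frac13$. Hence $N_-\le9^{-t}N_+$. The case $v\le-2^{1-t}$ is symmetric. The remaining set has measure $O(2^{-t/2})$, so $t=O(\ln\frac1\xi)$ suffices. ∎

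The next lemma says that the restriction of $r$ to an arc costs about as many poles as $\mu$ assigns to that arc.

**Lemma 5.** *There is a positive integer $K=O(L^2)$ with the following properties.*

*(a) If $r$ is regular with pole measure $\mu$ and $A$ is an arc, then $\|1_Ar-g\|_*\le\tau$ for some $g$ of order at most $\mu(A)+K$.*

*(b) If $A$ is a piece and $f$ is a polynomial of degree at most $d+1$ with $|f|\le1$ on $A$, then $\|1_Af-g\|_*\le\tau$ for some $g\in\mathcal R_K$.*

*Proof.* (a) Put $\beta=\tau^2/(32n_0)$. Take $\chi\in\mathcal R_k$ from Lemma 4 with $\xi=\beta/M$, so that $k=O(L^2)$. Let
$$B=\prod_j\frac{z-\alpha_j}{1-\bar\alpha_jz},$$
and let $\Pi$ be the projection onto $H^2\ominus BH^2$. This space has the orthonormal basis
$$\frac{\sqrt{1-|\alpha_j|^2}}{1-\bar\alpha_jz}\prod_{j'<j}\frac{z-\alpha_{j'}}{1-\bar\alpha_{j'}z},\qquad j=1,\dots,n.$$
Hence $\operatorname{Trace}(\Pi f\Pi)=\int f\,d\mu$ for bounded $f$.

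Consider $W=\Pi\chi\Pi$. Its eigenvalues lie in $[0,1]$, its trace is at most $\mu(A)+\beta$, and
$$W-W^2=\Pi(\chi-\chi^2)\Pi+\Pi\chi(1-\Pi)\chi\Pi.$$
The first term is positive semidefinite with trace at most $\beta$, because $\chi-\chi^2\le|\chi-1_A|$. For the second, use $1-\Pi=\Pi_-+B\Pi_+\bar B$ and $\Pi_+\bar B\Pi=0$ to obtain
$$(1-\Pi)\chi\Pi=\Gamma_\chi\Pi+B\Gamma_\chi^*\bar B\Pi.$$
This operator has rank at most $2k$.

It follows that all but $2k$ eigenvalues $\lambda$ of $W$ satisfy $\lambda(1-\lambda)\le\beta$, and thus lie within $2\beta$ of $0$ or $1$. By the trace bound, at most $\mu(A)+\beta+2\beta n_0\le\mu(A)+1$ lie within $2\beta$ of $1$. Since $\Pi\chi^2\Pi\preceq W$, at most $\mu(A)+2k+1$ singular values of $\Pi\chi$ exceed $\sqrt{2\beta}$.

The function $Br$ is analytic in the closed disc, so $\Gamma_r=\Gamma_r\Pi$. Consequently
$$\Gamma_{\chi r}=\Gamma_r\,\Pi\chi\,\Pi_++\Pi_-r\,\Gamma_\chi.$$
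As $\|\Gamma_r\|\le2$, this operator is within $2\sqrt{2\beta}\le\tau/2$ of one of rank at most $\mu(A)+3k+1$. Apply Theorem 3, and note that $\|\chi r-1_Ar\|_1\le2\xi\le\tau/2$.

(b) Let $c$ be the midpoint of $A$. On $A$ we have $\omega-c=\arcsin(\sin(\omega-c))$ and $|\sin(\omega-c)|\le\frac12$. Truncating the arcsine series gives $y\in\mathcal P_t$ with $|y|\le\pi/2$ on $\mathbb T$ and $|y-(\omega-c)|=O(2^{-t})$ on $A$.

By Chebyshev's growth inequality, $f$ and $f'$ are bounded by $e^{O(L)}$ on $[c-2,c+2]$. For a suitable $t=O(L)$, the function $f(c+y)\in\mathcal P_{(d+1)t}$ is therefore within $\tau/2$ of $f$ on $A$, and is bounded by $e^{O(L)}$ on $\mathbb T$. Multiply it by a function $\chi$ from Lemma 4 with $\xi=e^{-O(L)}$ small enough. ∎

Call $\mu(A)+K$ the *cost* of a function as in (a), and $K$ the cost of a function as in (b).

**Lemma 6.** *If an $(I,s)$-admissible function $f$ is a sum of at most three such functions, then $n_{s+\eta}(I)$ is at most the sum of their costs.*

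*Proof.* Add the approximants of Lemma 5. Their sum $g$ has order at most the total cost, and $\|f-g\|_*\le3\tau$. By (3), $\|Sf-Sg\|_\infty\le\eta/2$. By (4), $Sg$ is $(I,s+\eta)$-admissible. ∎

We can now locate the poles.

**Theorem 7.** *Let $s$ be good. For each $I\in\mathcal T$ there is a regular $(I,s-\eta)$-admissible function $r_I$ of order $\nu(I)$, whose pole measure satisfies*
$$|\mu_I(J)-\nu(J)|\le3K,\qquad\forall J\in\mathcal T,\ J\subseteq I.\tag{5}$$
*Moreover, $\mu_I(\mathbb T\setminus I)\le3K$. If $I$ is a piece, then $\nu(I)\le3K$. If $I$ has children $I_1,I_2$, then*
$$|\nu(I)-\nu(I_1)-\nu(I_2)|\le9K.\tag{6}$$

*Proof.* Obtain $r_I$ by applying $S$ to an $(I,s-2\eta)$-admissible element of $\mathcal R_{\nu(I)}$. Let $J\subseteq I$. The local masks of $I$ and $J$ agree on $J$.

The function equal to $r_I$ on $J$ and to $l_J$ elsewhere is $(J,s-\eta)$-admissible. Outside $J$ it vanishes except on at most two pieces. Lemma 6 gives
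$$\nu(J)\le\mu_I(J)+3K.$$
The function equal to $r_J$ on $J$ and to $r_I$ elsewhere is $(I,s-\eta)$-admissible. Lemma 6 gives
$$\nu(I)\le\big(\nu(J)+K\big)+\big(\nu(I)-\mu_I(J)+K\big).$$
These two inequalities prove (5).

The case $J=I$ bounds $\mu_I(\mathbb T\setminus I)$. Then (6) follows from $\nu(I)=\mu_I(I_1)+\mu_I(I_2)+\mu_I(\mathbb T\setminus I)$. For a piece $I$, apply Lemma 6 to $l_I$, which is supported on three pieces. ∎

By induction, $\nu(I)\le12K|I|-9K$.

## 3 A WELL-SCALED SEMIDEFINITE PROGRAM

Fix $I\in\mathcal T$ and a trial order $n\le12K|I|-9K$, and put $N=2n+1$. Suppose that a nonnegative integer $\tilde\nu(J)$, our value for $\nu(J)$, is available for each proper descendant $J$ of $I$.

Let $y_0<\dots<y_{|I|}$ be the breakpoints of $I$. For $0<j<|I|$, write $[y_0,y_j]$ as a union of at most $H$ non-overlapping proper descendants $J$ of $I$. Let $F_j$ be the sum of their $\tilde\nu(J)$. Define
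$$N_0=0,\qquad N_j=\min\Big\{N,\ 2\max_{1\le k\le j}F_k\Big\},\qquad N_{|I|}=N.\tag{7}$$
Divide $[y_{j-1},y_j]$ into $N_j-N_{j-1}$ equal intervals, and place a node at the midpoint of each. If this number is zero, place no node.

We obtain nodes $0<t_1<\dots<t_N<2\pi$. Their mutual distances on $\mathbb T$ are at least $\sigma=h/N=e^{-O(L)}$, and their distances to the breakpoints are at least $\sigma/2$. Put
$$\varphi_j(\omega)=\prod_{k\ne j}2\sin\frac{\omega-t_k}2,\qquad w(\omega)=\max_j|\varphi_j(\omega)|>0.$$
The $\varphi_j$ form a Lagrange basis of $\mathcal P_n$. The maximum is attained at the node nearest to $\omega$. If $f=\sum_jc_j\varphi_j$, then
$$|c_j|=|f(t_j)|/w(t_j).\tag{8}$$

**Lemma 8.** *Assume that $s$ is good, that $n=\nu(I)$, and that $\tilde\nu=\nu$ on the proper descendants of $I$. Then the denominator $q$ of $r_I$ satisfies $|\ln(q/w)|\le E$ on $\mathbb T$, where $E=O(L^4)$.*

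*Proof.* By (5), $F_j$ is within $3KH$ of $\mu_I([y_0,y_j])$. The latter quantity increases with $j$ and is at most $n$. So the maximum and the minimum in (7) do not worsen the estimate, and
$$|N_j-2\mu_I([y_0,y_j])|\le6KH+1.$$
This also holds for $j=|I|$, by Theorem 7. Each piece of $I$ has mass at most $6K$, and $\mathbb T\setminus I$ has mass at most $3K$. Hence the number of nodes in any arc $A$ differs from $2\mu_I(A)$ by at most $D=O(KH)=O(L^3)$.

Fix $\omega$, and let $\mu'$ be the counting measure of the nodes with one nearest to $\omega$ removed. Then
$$\ln w(\omega)=\int\ln|z-e^{it}|\,d\mu'(t),\qquad\ln q(\omega)=2\int\ln|z-e^{it}|\,d\mu_I(t).$$
The second identity is Poisson's formula for $\alpha\mapsto\ln|z-\alpha|$. Both $\mu'$ and $2\mu_I$ have mass $2n$. With $A_\rho=\{t:|z-e^{it}|<\rho\}$, Fubini's theorem gives
$$\ln\frac{q(\omega)}{w(\omega)}=\int_0^2(\mu'-2\mu_I)(A_\rho)\,\frac{d\rho}\rho.$$
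For $\rho<\rho_0=\min\{\sigma/\pi,1/M\}$, we have $\mu'(A_\rho)=0$ and $2\mu_I(A_\rho)\le M\rho$. The integral is thus at most $1+(D+1)\ln(2/\rho_0)=O(L^4)$ in modulus. ∎

For $a,b\in\mathbb R^N$, let $p=\sum_ja_j\varphi_j$ and $q=\sum_jb_j\varphi_j$, and define
$$G_1=\frac{p-(l_I-s)q}{w},\qquad G_2=\frac{(u_I+s)q-p}{w}.$$
Our reformulation of the design constraints is
$$\lambda^*=\max\{\lambda:\ G_1\ge\lambda\text{ and }G_2\ge\lambda\text{ on }\mathbb T,\ \ \|a\|_\infty\le1,\ \|b\|_\infty\le1\}.\tag{9}$$
Taking $a=b=0$ shows that $\lambda^*\ge0$. Evaluating $G_1+G_2$ at a node shows that $\lambda^*\le1$. Let $\kappa=e^{-c_1L^4}$, where $c_1$ is a large constant.

**Theorem 9.** *If $G_1,G_2>0$ on $\mathbb T$, then $p/q\in\mathcal R_n$ is $(I,s)$-admissible. In particular, $\lambda^*=0$ when $n<n_s(I)$. Under the assumptions of Lemma 8, $\lambda^*\ge\kappa$.*

*Proof.* We have $G_1+G_2=(u_I-l_I+2s)q/w$. So $G_1,G_2>0$ implies $q>0$, and then admissibility.

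For the last assertion, multiply the numerator and the denominator of $r_I$ by $e^{-E}/2$. By (8), Lemma 8 and $|r_I|\le2$, their coefficients lie in $[-1,1]$. Since $r_I$ is $(I,s-\eta)$-admissible, both $G_1$ and $G_2$ are at least $\eta e^{-2E}/2\ge\kappa$. ∎

It remains to solve (9) quickly. We use the following special case of the theorem of Gu and Song on programs of small treewidth. The tree decomposition is here a path.

**Theorem 10** (Gu–Song [5, Theorems 1.4 and 6.1]). *Consider*
$$\max\{\langle A_0,X\rangle:\ \langle A_j,X\rangle=c_j\ (j\ge1),\ X\succeq0\},$$
*with $X$ of order $T$ and with linearly independent constraint matrices. Suppose that every $A_j$, $j\ge0$, is supported on at most $\beta$ consecutive rows and columns. Suppose also that $A_0$ and all feasible $X$ have norm at most $R$, and that some feasible $X$ has all its eigenvalues at least $1/R$. Then, for $0<\xi\le\frac12$, the band entries of a feasible point within $\xi$ of the optimal value can be computed in an expected number $T\big(\beta\ln\frac{TR}{\xi}\big)^{O(1)}$ of operations.*

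**Proposition 11.** *In an expected number $|I|L^{O(1)}$ of operations, one can compute $a,b\in[-1,1]^N$ and $\tilde\lambda$ such that*
$$\tilde\lambda\ge\lambda^*-\kappa/4,\qquad G_1,G_2\ge\tilde\lambda-\kappa/4\ \text{ on }\mathbb T.\tag{10}$$
*This takes one semidefinite program, which has the properties listed in Theorem 1.*

*Proof.* All estimates below are uniform over $a,b\in[-1,1]^N$.

*Local polynomials.* Cut $[0,2\pi]$ at the following points:

- the endpoints of the pieces in or adjacent to $I$;
- the nodes, and the midpoints between cyclically consecutive nodes;
- those points $t_j\pm2^k\sigma/4$, $k\ge0$, that lie between the two midpoints surrounding $t_j$ on $\mathbb T$.

This gives $O(NL+|I|)$ cells. Let $Q$ be a cell, with nearest node $t_*$. Its distance to every other node is at least $\sigma/2$, and at least the length of $Q$. On $Q$,
$$\frac{\varphi_j}{w}=\pm\frac{\sin((\omega-t_*)/2)}{\sin((\omega-t_j)/2)},$$
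with a constant sign.

Consider the complex disc concentric with $Q$ whose radius is the length of $Q$. It stays at distance at least $\sigma/4$ from the other nodes modulo $2\pi$, so these ratios are analytic and $O(1/\sigma)$ there. The polynomials that represent $l_I$ and $u_I$ on $Q$ are bounded by $5^{d+1}$ in the disc, by Bernstein's lemma. Thus $G_1$ and $G_2$ extend analytically to the disc and are bounded there by $e^{O(L)}$. On $Q$, they are within $e^{O(L)}4^{-k}$ of their Taylor polynomials of degree $2k$.

Take $k=O(L^4)$ large enough, and use in each cell the $2k+1$ Chebyshev points of the first kind. Their Lebesgue constant is $O(\ln k)$. Suppose that $G_1,G_2$ are known at these points with error at most $\kappa^2$. Then the interpolants $\tilde G_1,\tilde G_2$ of the approximate values satisfy
$$|\tilde G_j-G_j|\le\kappa/10\quad\text{on }Q.\tag{11}$$
The cells adjacent to nodes have length $\sigma/4$. So all interpolation points are at distance at least $\sigma'=e^{-O(L)}$ from the nodes.

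*Recurrences.* At an interpolation point $\omega$, and for $c=a$ or $c=b$,
$$\frac1w\sum_jc_j\varphi_j=\pm|z-e^{it_*}|\sum_j\frac{c_j}{2\sin((\omega-t_j)/2)}.\tag{12}$$
The sign is given by the parity of the number of nodes to the right of $\omega$. Euler's reflection integral gives
$$\frac1{2\sin(x/2)}=\int_0^\infty\frac{e^{-xy}+e^{-(2\pi-x)y}}{1+e^{-2\pi y}}\,dy,\qquad0<x<2\pi.$$
The integrand is analytic in the sector $|\arg y|\le\pi/4$, and is bounded there by an absolute constant.

For $\sigma'\le x\le2\pi-\sigma'$, truncating the integral to $\kappa^3\le y\le\frac1{\sigma'}\ln\frac1{\sigma'\kappa^3}$ causes an error $O(\kappa^3)$. Split this range into dyadic intervals, and apply Chebyshev interpolatory quadrature on each. The convergence is geometric, uniformly in $x$. We obtain $L^{O(1)}$ points $y$, with weights bounded by $e^{O(L)}$, and a total error $O(\kappa^3)$.

Up to an error $\kappa^2$, the values $G_1(\omega)$ and $G_2(\omega)$ are therefore explicit linear combinations of the *states*
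$$\sum_{t_j<\omega}c_je^{-y(\omega-t_j)},\quad\sum_{t_j<\omega}c_je^{-yt_j},\quad\sum_{t_j>\omega}c_je^{-y(t_j-\omega)},\quad\sum_{t_j>\omega}c_je^{-y(2\pi-t_j)}.$$
The coefficients are bounded by $e^{O(L)}$, and the states by $N$. As $\omega$ runs through the ordered interpolation points, each state obeys a first-order recurrence, forward or backward. Each step has coefficients in $[0,1]$ and involves at most one $c_j$.

*The program.* The scalar variables are $a$, $b$, the states, and one copy of $\lambda$ for each cell. Impose the recurrences and the equality of neighbouring copies of $\lambda$. Represent each scalar $v$ by two diagonal entries $V+v$ and $V-v$ of $X$, whose sum is fixed. Here $V=1$ for the entries of $a,b$, and $V=2N$ otherwise.

Parametrize each cell affinely by $\cos\vartheta$, and put
$$\mathbf c=(1,\cos\vartheta,\dots,\cos k\vartheta)^T,\qquad\mathbf s=(\sin\vartheta,\dots,\sin k\vartheta)^T.$$
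By the Markov–Lukács theorem, $\tilde G_j\ge\lambda$ on the whole cell if and only if
$$\tilde G_j-\lambda=\mathbf c^TY\mathbf c+\mathbf s^TY'\mathbf s,\qquad Y,Y'\succeq0.\tag{13}$$
Take these matrices as diagonal blocks of $X$, impose the polynomial identity (13) at the $2k+1$ interpolation points, and maximize one copy of $\lambda$.

We check the hypotheses of Theorem 10. Order the variables by frequency. Then $T=|I|L^{O(1)}$ and $\beta=L^{O(1)}$. The equations are independent: the scalar equations are triangular, and each $Y$ occurs in only one identity (13), where it can generate any polynomial of degree at most $2k$.

Since $\|\mathbf c\|^2+\|\mathbf s\|^2=k+1$, a feasible diagonal matrix is obtained from $a=b=0$, zero states, $\lambda=-\frac12$ and $Y=Y'=\mathrm{Id}/(2k+2)$. Averaging (13) over $\vartheta$ bounds the traces of $Y$ and $Y'$ by $O(N)$. So we may take $R=e^{O(L)}$.

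By (11), the optimal value is at least $\lambda^*-\kappa/10$, and every feasible point satisfies $G_j\ge\lambda-\kappa/10$. Solving the program within $\kappa/10$ gives (10). ∎

Note that residuals of size $\kappa^2$ in the equations are also harmless. The recurrences accumulate them additively, so they change the second inequality in (10) by $e^{O(L)}\kappa^2$, which is less than the margin left over.

## 4 FILTER DESIGN

### Algorithm

**Step 0** Choose $s$ uniformly from the set in Definition 2. Process the arcs of $\mathcal T$ from the leaves to the root, by Steps 1 and 2.

**Step 1** If $I$ is a piece, the trial orders are $0,\dots,3K$. Otherwise, they are the nonnegative integers within $9K$ of $\tilde\nu(I_1)+\tilde\nu(I_2)$.

**Step 2** For each trial order $n$, in increasing order, build the nodes (7) and apply Proposition 11. At the first $n$ with $\tilde\lambda\ge\kappa/2$, set $\tilde\nu(I)=n$ and go to the next arc. If there is no such $n$, stop and report failure.

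**Step 3** At the root, return $n=\tilde\nu(\mathbb T)$ and
$$r(\omega)=\sum_j\frac{a_j}{\sin((\omega-t_j)/2)}\Big/\sum_j\frac{b_j}{\sin((\omega-t_j)/2)}.$$

*Proof of Theorem 1.* By induction, every trial order for $I$ is at most $12K|I|-9K$, whether or not $s$ is good. So Proposition 11 applies. There are $O(K)$ trials for each arc, and $\sum_{I\in\mathcal T}|I|\le m(H+1)$. The expected total cost is therefore $mL^{O(1)}$.

If a trial is accepted, then $G_1,G_2\ge\kappa/4$ by (10). By Theorem 9, $p/q$ is then $(I,s)$-admissible. Since $s\le\epsilon$, any function returned satisfies (2).

Now assume that $s$ is good, which has probability at least $1-\epsilon$. We show by induction that $\tilde\nu(I)=\nu(I)$. By Theorem 7, $\nu(I)$ is one of the trial orders. No smaller order can be accepted, since $\nu(I)=n_s(I)$. For $n=\nu(I)$, Theorem 9 and (10) give $\tilde\lambda\ge3\kappa/4$, so this order is accepted. At the root we obtain $n=n_s(\mathbb T)\le n^*$. ∎

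### Consequences

**Corollary 12.** *Let the mask be even. With the cost and probability of Theorem 1, one obtains the squared magnitude $|\mathcal H|^2$ of a stable real filter $\mathcal H$ such that $l\le|\mathcal H|^2\le u+2\epsilon$ on $\mathbb T$. Its order is at most that of any stable filter that meets the mask exactly.*

*Proof.* Let $p/q$ be the output of the algorithm. The even function
$$\frac{p(\omega)+p(-\omega)}{q(\omega)+q(-\omega)}$$
belongs to $\mathcal R_n$. It is a convex combination of $r(\omega)$ and $r(-\omega)$, so it satisfies (2). After adding $\epsilon$ it is nonnegative, and the Fejér–Riesz theorem applies to its numerator and denominator. ∎

**Corollary 13.** *Let $f$ be a continuous function with values in $[0,1]$, made of $m$ polynomial pieces of degree at most $d$ and length at least $h$, on $\mathbb T$ or on $[-1,1]$. Let $E_n(f)$ be its uniform distance to $\mathcal R_n$, or respectively to the real rational functions of type $(n,n)$ without poles on $[-1,1]$. For any given $n$, a function $r$ in that class with*
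$$\|f-r\|_\infty\le E_n(f)+\epsilon$$
*can be found with probability at least $1-\epsilon$, in an expected number $mL^{O(1)}$ of operations.*

*Proof.* On $\mathbb T$, bisect on a level $e\in[0,1]$, starting from the approximant $\frac12$. Apply Theorem 1, with tolerance $\epsilon^2/12$, to the mask $(f+1\mp e)/3$. If the order returned is at most $n$, we obtain an approximant with error at most $e+\epsilon^2/4$. If it is larger, then $E_n(f)\ge e$. Thus $\lceil\log_2(2/\epsilon)\rceil$ steps suffice, and their failure probabilities sum to at most $\epsilon$.

On $[-1,1]$, consider $f(\cos\omega)$, and subdivide its pieces to have length at most $1$. Each piece extends analytically to the disc of radius $1$ about its midpoint, where it is bounded by $e^{O(L)}$. Interpolation of degree $O(L)$ at Chebyshev points, endpoints included, gives a continuous piecewise polynomial within $\epsilon/8$ of $f(\cos\omega)$. Rescale it into $[0,1]$, apply the first part with tolerance $\epsilon/4$, and undo the scaling. Taking even parts as in Corollary 12 gives a function of type $(n,n)$ in $\cos\omega$. ∎

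### Discussion

The lowpass specification (41)–(44) of [4] is piecewise constant. To bring it under Definition 1, normalize the largest gain to $1$, and replace each jump by a narrow ramp of width $h$ on the side that weakens the constraint. The order found is then at most the minimum for the original specification, which is met within the tolerance outside the ramps. The cost is polylogarithmic in both $1/h$ and $1/\epsilon$. The other two objectives of [4], passband ripple and stopband attenuation, are handled by bisection as in Corollary 13.

Theorem 10 is used only for speed. With the interior point method of [14] in its place, the factor $m$ becomes $m^{3/2}$, and the statements on conditioning are unchanged.

Three limits should be kept in mind. First, the output is the squared magnitude, and the final spectral factorization is not included in the count. Second, operations are counted in exact real arithmetic. We have bounded the scaling of the programs and the accuracy that they require, but have not analysed rounding errors inside the solver. Third, the power of $L$ is large, and the algorithm has not been implemented.
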